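# SIMULTANEOUS CONFIDENCE INTERVALS FOR SEMIPARAMETRIC LOGISTIC REGRESSION IN NEARLY LINEAR DIMENSION BY GAUSSIAN APPROXIMATION IN TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider a partially linear logistic model with $k$ linear covariates and a known bound on the linear predictor, and construct a randomized estimator of the link function. Outside an event of small probability its normalized error process, centered at the smoothing bias, is *equal* over the whole predictor space to a conditionally Gaussian field with observable covariance. This holds for every design with largest leverage $o(1/\log^5 n)$, provided the nonparametric component is close enough to a step function. No sparsity is needed, and the covariance is within a factor $1+o(1)$ of the inverse Fisher information. For bounded nondegenerate random designs, Hölder smoothness above $1/2$ and an undersmoothing bandwidth, we obtain simultaneous intervals with asymptotically exact coverage on every set of predictor values when $k=o(n/\log^5n)$. Confidence regions for the multi-dimensional effective dose follow.

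*Key words and phrases:* Diverging dimension, multi-dimensional effective dose, relative entropy, semiparametric logistic regression, simultaneous confidence interval, total variation.

## 1. Introduction

Partially linear models keep interpretable coefficients for most covariates while leaving the effect of one covariate unspecified. Many questions about such a model concern the whole regression surface, and answering them requires the joint law of the estimation errors at all predictor values. This paper studies that law for binary responses, when the number of covariates may be almost as large as the sample size.

Let $X_i\in\mathbb R^k$ and $Z_i\in[0,1]$, $i=1,\dots,n$, be covariates, with $n\ge3$. Given the covariates, the responses $Y_i\in\{0,1\}$ are independent and

$$P(Y_i=1)=\Lambda\{\eta(X_i,Z_i)\},\qquad \eta(x,z)=x^T\beta+\gamma(z),\qquad \Lambda(t)=\frac1{1+e^{-t}}.\tag{1.1}$$

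Li, Zhang, Doksum and Nordheim (2010) proposed simultaneous intervals for $\eta$ based on local likelihood, with $k$ fixed and $x$ in a bounded set $\mathcal X$. Their Theorem 4.1 asserts that the normalized error process converges weakly to a Gaussian field $W$. That statement needs amendment. If $0\in\mathcal X$, their formulas (4.3) and (A.18) make the variables $W(0,z)$ independent standard normals for distinct $z$, so $W$ cannot have bounded paths. We therefore let the approximating field depend on $n$.

In fixed dimension, bands for nonparametric components of likelihood models were justified by Claeskens and Van Keilegom (2003), Zhang and Peng (2010) and Liu, Härdle and Zhang (2017). For diverging $k$ without sparsity, Lam and Fan (2008) proved asymptotic normality when $k^5/n\to0$, and Zhang, Ma, Cai, He and Guerrier (2026) allow $k^2\log n/n\to0$. In parametric generalized linear models of dimension $d$, Choudhury and Das (2026) obtained Gaussian approximation over convex sets for $d=o(n^{2/5})$ and over Euclidean balls for $d=o(n^{1/2})$. See Naumov, Samsonov, Spokoiny and Ulyanov (2026) for further bounds over balls.

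Larger dimensions have been reached for a single functional. The jackknife of Lin, Su, Mou, Ding and Wainwright (2024) allows $d$ up to about $n^{2/3}$, and Chang and Kuchibhotla (2026) develop higher-order corrections for smooth functionals. Sur and Candès (2019) treat proportional dimension with Gaussian covariates. Approximations in total variation come from the comparison of experiments. Grama and Nussbaum (1998) treat nonparametric generalized linear models with no linear part, and Carter (2002) treats multinomials with up to about $\sqrt n/\log n$ cells.

We construct an estimator whose normalized error process coincides, with high probability, with a conditionally Gaussian field on all of $\mathbb R^k\times[0,1]$. The error bound holds in finite samples and applies to every event, so the size and shape of the predictor set play no role. We need a known bound on the linear predictor, a good step-function approximation to $\gamma$, and small leverage. For the random designs of Section 4.2 this permits $k=o(n/\log^5n)$, within a logarithmic factor of the limit $k\le n$ set by identifiability. We know of no earlier approximation in total variation for general logistic designs in this range.

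The estimator is not the local likelihood estimator, and it is randomized. Some randomization is unavoidable, since given the design any function of binary responses has a discrete law. The basic move lets an auxiliary variable trade a conserved quantity with the data, as the "demon" of Creutz (1983) does in statistical physics. Equilibration by repeated contacts appears in Scarani, Ziman, Štelmachovič, Gisin and Bužek (2002), and resampling given a sufficient statistic is classical (see Barber and Janson (2022)). Our contribution is to turn these moves into an estimator, and to prove that it reaches a Gaussian law in high dimension while losing almost no information.

Section 2 defines the estimator. Sections 3 and 4 give the Gaussian approximation and the pointwise and simultaneous intervals. Section 5 treats the effective dose, and Section 6 discusses limitations. The theorems are proved in the Appendix.

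## 2. Estimation by Sequential Exchange

Until Section 4.2 the covariates are fixed. We assume that a number $B\ge1$ is known with

$$\max_i|X_i^T\beta|+\sup_z|\gamma(z)|\le B.\tag{2.1}$$

Divide $[0,1]$ into $J$ equal cells with right endpoints $z_j=j/J$, and let $j(i)$ be the cell containing $Z_i$. With $d=k+J$ and $e_j$ the $j$th unit vector of $\mathbb R^J$, put

$$u_i=(X_i^T,e_{j(i)}^T)^T,\qquad \theta=(\beta^T,\gamma(z_1),\dots,\gamma(z_J))^T .$$

The *working model* is $P(Y_i=1)=\Lambda(u_i^T\theta)$. Its distance from (1.1) is measured by

$$\omega=\frac14\Big[\sum_{i=1}^n\{\gamma(Z_i)-\gamma(z_{j(i)})\}^2\Big]^{1/2}.$$

Assume that $U=\sum_iu_iu_i^T$ is nonsingular, and let $\epsilon=\max_iu_i^TU^{-1}u_i$ be the largest leverage. Write $H(\vartheta)=\sum_i\Lambda'(u_i^T\vartheta)u_iu_i^T$. Then $H=H(\theta)$ is the Fisher information of the working model.

The idea is as follows. For a block $\mathcal I$ of observations let $S(y)=\sum_{i\in\mathcal I}y_iu_i$. If we had an independent vector $\xi\sim N(\theta,\Sigma)$, then $\xi+\Sigma S(Y)$ would be sufficient for $\theta$. Redrawing $(\xi,Y)$ given this statistic requires no knowledge of $\theta$ and preserves their joint law. We start $\xi$ from a wrong law and let exchanges with successive blocks drive it to the right one. The redrawn responses still carry information, so we pass them on to further auxiliary vectors.

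Choose $0<\rho\le1/10$ and $L\ge\log n$, and set

$$q=\lceil12L\rceil,\qquad \lambda=\frac{e^{-12B}}{32},\qquad M=\Big\lceil\frac{6q}{\lambda\rho^2}\Big\rceil,\qquad N=\lfloor(1-2\rho)\lambda M\rfloor .$$

A *run* takes disjoint blocks $\mathcal I_1,\dots,\mathcal I_M$, a center $\theta_0$, a radius $r$ and a sampling fraction $\varphi$. Define

$$\Omega=\varphi(1-\rho)e^{-10r}H(\theta_0),\qquad \Sigma_m=\lambda(M+\rho m)\Omega^{-1},\quad 0\le m\le M.$$

Let $\psi$ be the odd function with derivative $\psi'(t)=\min\{1,e^{q(|t|/r-3)}\}$.

Draw $\xi_1,\dots,\xi_N$ independently from $N(\theta_0,\Sigma_0)$. For $m=1,\dots,M$, let $y$ be the response vector of $\mathcal I_m$, let $S$ refer to this block, and carry out the following steps for $j=1,\dots,N$ in turn.

1. *Smooth.* Add an independent $N(0,\Sigma_m-\Sigma_{m-1})$ vector to $\xi_j$.
2. *Exchange.* Put $V=\xi_j+\Sigma_mS(y)$. Replace $y$ by a draw from the law on $\{0,1\}^{\mathcal I_m}$ proportional to $\exp\{V^TS(y)-S(y)^T\Sigma_mS(y)/2\}$. With the new $y$, set $\xi_j=V-\Sigma_mS(y)$.
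3. *Shrink.* Replace $\xi_j$ by $\xi_j-\frac12\Sigma_m\sum_{i\in\mathcal I_m}u_i\psi\{u_i^T(\xi_j-\theta_0)\}$.

The run returns $N^{-1}\sum_j\xi_j$ and the matrix $\Sigma_M/N$.

We use two runs. Assign each observation independently to one of $M$ pilot blocks, each with probability $\rho/M$, or to one of $M$ main blocks, each with probability $(1-\rho)/M$. The pilot run has $(\theta_0,r,\varphi)=(0,B,\rho)$ and returns a vector $\tilde\theta$. The main run has $(\theta_0,r,\varphi)=(\tilde\theta,\rho,1-\rho)$ and returns $\hat\theta$ and $\hat\Sigma$. Since $N\ge(1-3\rho)\lambda M$,

$$\hat\Sigma=\kappa H(\tilde\theta)^{-1},\qquad \kappa=\frac{\lambda M(1+\rho)e^{10\rho}}{N(1-\rho)^2}\in[e^{10\rho},e^{18\rho}].\tag{2.2}$$

Finally, take any fixed smoothing weights $\ell(z)=(\ell_1(z),\dots,\ell_J(z))^T$ that sum to one. With $a(x,z)=(x^T,\ell(z)^T)^T$, define

$$\hat\eta(x,z)=a(x,z)^T\hat\theta,\qquad \hat\sigma^2(x,z)=a(x,z)^T\hat\Sigma\,a(x,z).$$

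The smoothing bias $b(z)=\sum_j\ell_j(z)\gamma(z_j)-\gamma(z)$ does not depend on $x$.

## 3. Pointwise Confidence Interval

All our intervals rest on the following approximation to the law of $\hat\theta$.

**Theorem 3.1.** *There is an absolute constant $K_*$ with the following property. Suppose that (2.1) holds and*

$$\epsilon L^5\le e^{-K_*B}\rho^8.\tag{3.1}$$

*Then, on an extension of the probability space, there is a vector $g\sim N(0,I_d)$ independent of $\hat\Sigma$ such that*

$$P\big(\hat\theta\ne\theta+\hat\Sigma^{1/2}g\big)\le\Delta:=2\omega+e^{-L}.\tag{3.2}$$

*Moreover, with probability at least $1-\Delta$,*

$$H^{-1}\preceq\hat\Sigma\preceq e^{20\rho}H^{-1}.\tag{3.3}$$

If $B$ is fixed and $\epsilon\log^5n\to0$, the choice

$$L=\log n,\qquad \rho=(\epsilon\log^5n)^{1/9}\tag{3.4}$$

satisfies (3.1) for large $n$. It gives $\rho\to0$ and $\Delta=2\omega+1/n$.

Let $\mathsf z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile. By (3.2), the interval $\hat\eta(x,z)\pm\mathsf z_{\alpha/2}\hat\sigma(x,z)$ covers $\eta(x,z)+b(z)$ with probability within $\Delta$ of $1-\alpha$, at every $(x,z)$. Coverage of $\eta$ itself is treated in Section 4.2.

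## 4. Simultaneous Confidence Intervals

As in Li et al. (2010), consider the normalized process

$$W_n(x,z)=\frac{\hat\eta(x,z)-\eta(x,z)-b(z)}{\hat\sigma(x,z)} .$$

Let $W(x,z)=a(x,z)^T\hat\Sigma^{1/2}g/\hat\sigma(x,z)$. Given $\hat\Sigma$, this is a centered Gaussian field with unit variance and known covariance. For a nonempty, nonrandom set $\mathcal T\subset\mathbb R^k\times[0,1]$, let $c_\alpha$ be the conditional upper $\alpha$ quantile of $\sup_{\mathcal T}|W|$. It can be found by simulating from $N(0,\hat\Sigma)$. The simultaneous intervals are

$$\hat\eta(x,z)\pm c_\alpha\hat\sigma(x,z),\qquad (x,z)\in\mathcal T.\tag{4.1}$$

Let $c^0_\alpha$ and $\sigma^0$ be the quantities obtained on replacing $\hat\Sigma$ by $H^{-1}$.

**Theorem 4.1.** *Under the conditions of Theorem 3.1,*

$$P\{W_n(x,z)=W(x,z)\ \text{for all }(x,z)\in\mathbb R^k\times[0,1]\}\ge1-\Delta .$$

*For every $\mathcal T$ and $\alpha\in(0,1)$, the probability that (4.1) covers $\eta+b$ throughout $\mathcal T$ is within $\Delta$ of $1-\alpha$. On the event (3.3), $c_\alpha\hat\sigma\le e^{20\rho}c^0_\alpha\sigma^0$ everywhere.*

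In particular, adding a bound on $|b(z)|$ to the half-width gives simultaneous coverage at least $1-\alpha-\Delta$ for $\eta$, with no undersmoothing.

### 4.1. The Scheffé method

The critical value for the whole predictor space has a simple form. Split $\hat\Sigma^{1/2}g$ into $G_1\in\mathbb R^k$ and $G_2\in\mathbb R^J$. By (2.2), the lower right $J\times J$ block of $\hat\Sigma^{-1}$ is diagonal. Its entries satisfy $0<\nu_j\le n_j$, where $n_j$ is the number of observations in cell $j$. Hence, given $\hat\Sigma$,

$$G_2=\Gamma G_1+(\nu_j^{-1/2}g_{0j})_{j\le J}$$

for some matrix $\Gamma$, with $g_0\sim N(0,I_J)$ independent of $G_1$. Put

$$\tau(z)^2=\sum_j\frac{\ell_j(z)^2}{\nu_j},\qquad W_0(z)=\frac1{\tau(z)}\sum_j\ell_j(z)\nu_j^{-1/2}g_{0j}.$$

Then

$$\hat\sigma(x,z)W(x,z)=\{x+\Gamma^T\ell(z)\}^TG_1+\tau(z)W_0(z).\tag{4.2}$$

For fixed $z$, the vector $x+\Gamma^T\ell(z)$ ranges over $\mathbb R^k$. The Cauchy–Schwarz inequality is therefore sharp, and

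$$\sup_{\mathbb R^k\times[0,1]}W^2=\chi^2_k+\sup_zW_0(z)^2,$$

with independent summands. The $\chi^2_{k+1}$ quantile in Method 1 of Li et al. (2010) accounts for only one value of $z$. This is consistent with the undercoverage they report.

### 4.2. Random designs and undersmoothing

Now let the pairs $(X_i,Z_i)$ be independent and identically distributed, with a law that may depend on $n$. For fixed $K_0$, $B$ and $s>1/2$, assume the following.

* **(D1)** $Z$ has a density between $1/K_0$ and $K_0$ on $[0,1]$. Almost surely $\|X\|^2\le K_0k$ and $E\{(X^T,1)^T(X^T,1)\mid Z\}\succeq I/K_0$.
* **(D2)** Almost surely $|X^T\beta|+\sup|\gamma|\le B$. The derivative of $\gamma$ of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $K_0$.

Take $J=\lceil n/\log^6n\rceil$ and use (3.4). Let $\ell(z)$ be the local polynomial weights of degree $\lceil s\rceil-1$ on the grid $\{z_j\}$, with the Epanechnikov kernel and bandwidth $h$. If $U$ is singular or $\rho>1/10$, define the intervals arbitrarily.

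**Theorem 4.2.** *Assume (D1), (D2), $k=o(n/\log^5n)$, $h\to0$ and $Jh\to\infty$. There is a constant $K'$, depending only on $K_0$, $B$ and $s$, such that for large $n$*

$$\sup_{\mathcal T,\alpha}\big|P\{(4.1)\text{ covers }\eta\text{ throughout }\mathcal T\}-(1-\alpha)\big|\le K'\Big\{\frac{\sqrt n}{J^{\min(s,1)}}+\sqrt{nh^{2s+1}\log n}\Big\}.\tag{4.3}$$

*The right side tends to zero if $nh^{2s+1}\log n\to0$. Also $\rho\to0$ in probability, and with probability tending to one $\hat\sigma^2(x,z)\le K'(\|x\|^2+h^{-1})/n$ for all $(x,z)$.*

The undersmoothing condition involves neither $k$ nor $\mathcal T$. No smoothness of the design density, or of the conditional moments of $X$, is required.

## 5. Application to Multi-Dimensional Effective Dose

Following Li et al. (2010), the effective dose at probability $p$ is $\Theta_p=\{(x,z):\eta(x,z)=\operatorname{logit}p\}$. Throughout this section we assume the conditions of Theorem 4.2.

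### 5.1. Pointwise confidence interval: Fieller method

Fix $x^*_{-1}=(x_2^*,\dots,x_k^*)$ and $z^*$, and suppose $\beta_1\ne0$. Let $x_1(p)$ be the dose with $(x_1(p),x^*_{-1},z^*)\in\Theta_p$. The Fieller set is

$$\big\{x_1:|\hat\eta(x_1,x^*_{-1},z^*)-\operatorname{logit}p|\le\mathsf z_{\alpha/2}\,\hat\sigma(x_1,x^*_{-1},z^*)\big\}.$$

Taking $\mathcal T=\{(x_1(p),x^*_{-1},z^*)\}$ shows that its coverage error is bounded by the right side of (4.3). The bound does not deteriorate as $\beta_1\to0$, although $x_1(p)$ may then leave every bounded set.

### 5.2. Simultaneous confidence regions

Let

$$\mathcal R_p=\{(x,z)\in\mathcal T:|\hat\eta(x,z)-\operatorname{logit}p|\le c_\alpha\hat\sigma(x,z)\}.$$

Every point lies in exactly one set $\Theta_p$. Hence the event that $\Theta_p\cap\mathcal T\subset\mathcal R_p$ for all $p\in(0,1)$ is the coverage event in (4.3). Its probability tends to $1-\alpha$ when $nh^{2s+1}\log n\to0$. For a single $p$ the region may be conservative.

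On the coverage event, every $(x,z)\in\mathcal R_p$ satisfies $|\eta(x,z)-\operatorname{logit}p|\le2c_\alpha\hat\sigma(x,z)$. If $\beta_1\neq0$, such a point is within $2c_\alpha\hat\sigma(x,z)/|\beta_1|$ of $\Theta_p$ along the first coordinate.

## 6. Discussion

Theorem 3.1 has uses beyond confidence intervals. Any procedure for a Gaussian mean with known covariance can be applied to $(\hat\theta,\hat\Sigma)$, and its error probabilities change by at most $\Delta$.

The exchange step samples from an Ising model. On the high-probability event used in our proof, its interaction matrix for $\pm1$ spins has spectrum in $[-1/4,0]$. This is within the range where Eldan, Koehler and Zeitouni (2022) prove fast mixing of the Gibbs sampler. Our theorems assume exact draws.

The constants are large and depend exponentially on $B$, and we make no claim about performance at moderate sample sizes. We do not claim that the powers of $L$ and $\rho$ in (3.1) are best possible. The exchange step makes sense in any canonical exponential family, but our proof is for binary responses.

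## Appendix

We write $K$ for absolute constants and $C$ for constants of the form $e^{KB}$. Both may change from line to line, and $K_*$ is chosen last. Relative entropy is denoted by $\mathrm{KL}$. We use its chain rule, the data processing inequality and Pinsker's inequality, together with three further results.

* **Matrix Chernoff inequality** (Tropp (2012, Theorem 1.1)). Consider a sum, with mean $I_d$, of independent positive semidefinite matrices of norm at most $\varkappa$. For $0<t<1$, its smallest eigenvalue is below $1-t$ with probability at most $de^{-t^2/(2\varkappa)}$. Its largest eigenvalue exceeds 2 with probability at most $de^{-1/(3\varkappa)}$.
* **Logarithmic Sobolev inequality** (Gross (1975)). If $\pi$ is the $N(\theta,I)$ density and $\mu$ is a smooth positive density, then $\mathrm{KL}(\mu\|\pi)\le\frac12E_\mu\|\nabla\log(\mu/\pi)\|^2$.
* **Nazarov's inequality** (Chernozhukov, Chetverikov and Kato (2017)). The maximum of $m$ jointly normal variables with unit variances and arbitrary means falls in a given interval of length $t$ with probability at most $t(\sqrt{2\log m}+2)$.

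Put $w_i=\Lambda'(u_i^T\theta)$. Since $|(\log\Lambda')'|\le1$, we have $e^{-B}/4\le w_i\le1/4$, and

$$e^{-r}H\preceq H(\theta_0)\preceq e^rH\quad\text{whenever }\max_i|u_i^T(\theta_0-\theta)|\le r.\tag{A.1}$$

The first three lemmas concern one block, in coordinates in which $\Sigma_m=I$. Sums over $i$ run over this block, and the smoothing noise is $N(0,\varsigma^2I)$ with $\varsigma\le1$. We assume $\rho\le r\le B$ and

$$\begin{gathered}\sum_iu_iu_i^T\preceq I,\qquad e^{-9r}\sum_iw_iu_iu_i^T\succeq\lambda I,\qquad |u_i^T(\theta_0-\theta)|\le r,\\ \|u_i\|^2\le\delta,\qquad \delta q^3\le c\rho^2\varsigma^2,\end{gathered}\tag{A.2}$$

where $c$ is a sufficiently small absolute constant. Let $\pi$ be the $N(\theta,I)$ density, and let $P_\theta$ be the law of the block's responses in the working model. Relative entropies are taken with respect to the appropriate product of copies of $\pi$ and $P_\theta$.

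**Lemma A.1.** *The map $T(v)=v-\frac12\sum_iu_i\psi\{u_i^T(v-\theta_0)\}$ is a $C^1$ diffeomorphism of $\mathbb R^d$. With $t_i=u_i^T(v-\theta)$,*

$$\tfrac12\|T(v)-\theta\|^2-\tfrac12\|v-\theta\|^2-\log\det T'(v)\le-\tfrac16\sum_it_i^21\{|t_i|>8r\}+Cne^{-q}.\tag{A.3}$$

By change of variables, applying $T$ to a random vector changes its relative entropy by the expectation of the left side. The same is true when the vector is one component of a random tuple.

**Proof.** The Jacobian is symmetric and satisfies $I/2\preceq T'\preceq I$, which gives the first claim. Let $\bar t_i=u_i^T(v-\theta_0)$, $\psi_i=\psi(\bar t_i)$ and $\psi_i'=\psi'(\bar t_i)$. We have $\|\sum\psi_iu_i\|^2\le\sum\psi_i^2$, and $-\log(1-x/2)\le x$ on $[0,1]$. So the left side of (A.3) is at most

$$\sum_i\big(-\tfrac12\psi_it_i+\tfrac18\psi_i^2+\delta\psi_i'\big).$$

If $|\bar t_i|\le2r$, then $|t_i|\le3r$, $\psi_i'\le e^{-q}$ and $|\psi_i|\le2re^{-q}$. The summand is at most $Ce^{-q}$.

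If $|\bar t_i|>2r$, then $\psi_i$ and $t_i$ have the same sign, and $|t_i|\ge|\bar t_i|-r\ge\max(r,|\psi_i|)$. Integrating $\psi'$ over $[|\bar t_i|-r/q,|\bar t_i|]$ gives $\psi_i'\le eq|\psi_i|/r$. The summand is therefore at most

$$-(3/8-eq\delta/r^2)\psi_it_i\le-\psi_it_i/3 .$$

When $|t_i|>8r$, we have $|\psi_i|\ge|t_i|-4r\ge|t_i|/2$, which completes the proof. ∎

We next describe the output of an exchange. Let $V=V_0+\varsigma G$, where $E\|V_0\|^2<\infty$ and $G\sim N(0,I)$ is independent of $V_0$. With $\phi$ the standard normal density, put

$$\mathcal Z(v)=\sum_y\phi\{v-S(y)\},\qquad Q(y\mid v)=\frac{\phi\{v-S(y)\}}{\mathcal Z(v)}.$$

Draw $y$ from $Q(\cdot\mid V)$, and let $\xi=V-S(y)$.

Fix $i$ and write $u=u_i$. For functions on $\mathbb R^d$, primes now denote derivatives in $\zeta$ along $v+\zeta u$. Let $\mu_0$ and $\mu_1$ be the joint densities of $(\xi,y_i)$ at $y_i=0$ and $y_i=1$. Define

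$$F=\log(\mu_0/\pi),\qquad \xi^*=\xi+y_iu,\qquad f_i=F'(\xi^*),\qquad D_i=F(\xi+u)-F(\xi),\qquad t_i=u^T(\xi-\theta).$$

If $p_V$ is the density of $V$, then $(\xi,y)$ has density $\phi(v)(p_V/\mathcal Z)\{v+S(y)\}$ at $(v,y)$. It follows that

$$\mu_1(v)=\mu_0(v+u)\exp(u^Tv+\|u\|^2/2).\tag{A.4}$$

Consequently

$$f_i=t_i+(\log\mu_{y_i})'(\xi),\qquad P(y_i=1\mid\xi)=\Lambda(u^T\theta+D_i),\tag{A.5}$$

and $\xi^*$ has density $\mu^*(v)=\mu_0(v)\{1+\exp(u^Tv-\|u\|^2/2)\}$.

The next lemma bounds the derivative $f_i$ by the finite difference $D_i$, with an exponentially small additive error.

**Lemma A.2.** *For every $i$,*

$$(1-\rho)Ef_i^2\le E[D_i^2;|D_i|\le9r]+\tfrac43E[t_i^2;|t_i|>8r]+C\rho^{-1}e^{-q/2}.$$

**Proof.** Drop the subscript from $f_i$, $D_i$ and $t_i$. Let $R=K_1q/\rho$, where $K_1$ is a large absolute constant chosen before $c$, and put $\chi=R\sqrt\delta/\varsigma$. By (A.2), $\chi^2q\le K_1^2c$, which we may take as small as we wish.

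*Step 1: concentration under $Q$.* A fair Bernoulli variable plus an independent $N(0,1/4)$ variable has a log-concave density. Indeed, the second derivative of its log-density is $-4$ plus 16 times the conditional variance of the Bernoulli variable.

The function $\mathcal Z$ is proportional to the density of $\sum_lu_lb_l+G'$, where the $b_l$ are independent variables of this kind and $G'\sim N(0,I-\frac14\sum u_lu_l^T)$ is independent of them. Linear images of log-concave laws are log-concave (Prékopa (1973)), so $\mathcal Z$ is log-concave. Therefore, for every $v$,

$$\operatorname{Cov}_{Q(\cdot\mid v)}S(y)=I+\nabla^2\log\mathcal Z(v)\preceq I .$$

Let $A=u^T[S(y)-E\{S(y)\mid V\}]$. Tilting $Q(\cdot\mid v)$ by $e^{\zeta u^TS}$ gives $Q(\cdot\mid v+\zeta u)$. Hence $E(e^{\zeta A}\mid V)\le e^{\zeta^2\delta/2}$ for real $\zeta$. For complex $|\zeta|\le5R$ this implies

$$|E(e^{\zeta A}\mid V)-1|\le K\chi\le1/2.$$

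Thus $\mathcal Z(v+\zeta u)$ has no zeros in this disc. Since $p_V$ is entire, $\mu_0(v+\zeta u)$ and $\mu_1(v+\zeta u)$ are holomorphic there.

*Step 2: the density varies slowly at typical points.* Replacing $\xi$ by $\xi+\zeta u$ multiplies the density of $(\xi,y)$ given $V_0$ by

$$\mathcal L(\zeta)=\exp\Big(-\frac{\zeta u^TG}{\varsigma}-\frac{\zeta^2\|u\|^2}{2\varsigma^2}\Big)\frac{e^{\zeta A}}{E(e^{\zeta A}\mid V)} .$$

So $\mu_{y_i}(\xi+\zeta u)/\mu_{y_i}(\xi)=E\{\mathcal L(\zeta)\mid\xi,y_i\}$. Differentiating at zero and using (A.5) gives $f-t=E(A-u^TG/\varsigma\mid\xi,y_i)$. In particular $E(f-t)^4\le K$ and $Ef^2<\infty$.

By (A.4),

$$\frac{\mu_0(\xi^*+\zeta u)}{\mu_0(\xi^*)}=E\{e^{-\zeta y_i\|u\|^2}\mathcal L(\zeta)\mid\xi,y_i\}.$$

For all $|\zeta|\le4R$, the integrand differs from 1 by at most $e^\Xi-1$, where $\Xi=4R(|u^TG|/\varsigma+|A|)+K\chi$. The variable $\Xi$ has sub-Gaussian norm at most $K\chi$. Hence, for small $c$,

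$$\|e^\Xi-1\|_q\le\|\Xi\|_{2q}\|e^\Xi\|_{2q}\le K\chi\sqrt q\le1/(2e).$$

Define

$$\mathcal G=\{v:|\mu_0(v+\zeta u)/\mu_0(v)-1|\le1/2\text{ for all complex }|\zeta|\le4R\}.$$

The conditional Jensen inequality and Markov's inequality give $P(\xi^*\notin\mathcal G)\le e^{-q}$.

For $v\in\mathcal G$, the function $\log\{\mu_0(v+\zeta u)/\mu_0(v)\}$ is holomorphic and bounded by 1 on $|\zeta|\le4R$. Now

$$f-t=(\log\mu_0)'(\xi^*)+y_i\|u\|^2,\qquad D-t=\log\frac{\mu_0(\xi+u)}{\mu_0(\xi)}+\frac{\|u\|^2}2 .$$

The Schwarz lemma therefore gives

$$\max(|f-t|,|D-t|)\le1/(4R)+\delta\le r\qquad\text{on }\{\xi^*\in\mathcal G\}.\tag{A.6}$$

*Step 3: comparison of $D$ with $f$.* Fix $v\in\mathcal G$ and regard $F$ as a function of $\zeta$ along $v+\zeta u$. Since $\log\pi$ is quadratic, the Taylor coefficient of $F$ of order $l\ge3$ has modulus at most $(4R)^{-l}$. If $\mathcal P$ is the Taylor polynomial of $F'$ of degree $q$, then on $[-2R,2R]$

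$$|F'-\mathcal P|+|F''-\mathcal P'|\le Kq^22^{-q}\le Ke^{-q/2}.$$

Expansion in Legendre polynomials shows that every polynomial $p$ of degree at most $q$ satisfies $\int_{-1}^1(1-x^2)p'^2\le q(q+1)\int_{-1}^1p^2$. Rescaling and applying this to $\mathcal P$, we obtain

$$\int_{-R}^RF''^2\le\frac{4q^2}{R^2}\int_{-2R}^{2R}F'^2+KRe^{-q}.\tag{A.7}$$

On $[-2R,2R]$ the density $\mu^*$ varies by at most an absolute factor, because $v\in\mathcal G$ and $R\delta\le1$. Also

$$(D-f)^2\le\int_{-1}^1F''(\xi^*+\zeta u)^2\,d\zeta .$$

Partition each line parallel to $u$ into intervals of $\zeta$-length $R/2$. In each interval that meets $\mathcal G$, choose a point of $\mathcal G$ and apply (A.7) there. The enlarged intervals $[-2R,2R]$ have bounded overlap. Multiplying by $\mu^*$, summing over intervals and integrating over lines gives

$$E[(D-f)^2;\xi^*\in\mathcal G]\le\frac{Kq^2}{R^2}Ef^2+Ke^{-q}\le\frac{\rho^2}4Ef^2+Ke^{-q},\tag{A.8}$$

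when $K_1$ is large enough.

*Step 4: conclusion.* Let $\mathcal A=\{\xi^*\in\mathcal G,|t|\le8r\}$. On $\mathcal A$, (A.6) gives $|D|\le9r$. Since $f^2\le D^2+\rho f^2/2+2(D-f)^2/\rho$, (A.8) yields

$$E[f^2;\mathcal A]\le E[D^2;|D|\le9r]+\rho Ef^2+K\rho^{-1}e^{-q}.$$

If $\xi^*\in\mathcal G$ and $|t|>8r$, then $f^2\le(9/8)^2t^2\le\frac43t^2$. If $\xi^*\notin\mathcal G$, we use $f^2\le\frac43t^2+4(f-t)^2$, together with $E(f-t)^4\le K$ and $P(\xi^*\notin\mathcal G)\le e^{-q}$. This gives

$$E[f^2;\mathcal A^c]\le\tfrac43E[t^2;|t|>8r]+Ce^{-q/2}.$$

Adding the two bounds proves the lemma. ∎

**Lemma A.3.** *With $\lambda'=(1-\rho)\lambda$,*

$$(1+\lambda')\,\mathrm{KL}\{T(\xi)\}\le\mathrm{KL}(\xi,y)+Cn\rho^{-1}e^{-q/2}.$$

**Proof.** Let $\mu$ be the density of $\xi$. By (A.5), $u_i^T\nabla\log(\mu/\pi)(\xi)=E(f_i\mid\xi)$. The logarithmic Sobolev inequality, (A.2) and Jensen's inequality give

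$$\lambda\,\mathrm{KL}(\xi)\le\tfrac12e^{-9r}\sum_iw_iEf_i^2.\tag{A.9}$$

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. By the chain rule and (A.5),

$$\mathrm{KL}(\xi,y)-\mathrm{KL}(\xi)\ge\sum_iE\int_0^{D_i}x\Lambda'(u_i^T\theta+x)\,dx\ge\tfrac12e^{-9r}\sum_iw_iE[D_i^2;|D_i|\le9r].$$

By Lemma A.1 and $w_i\le1/4$,

$$\mathrm{KL}(\xi)-\mathrm{KL}\{T(\xi)\}\ge\tfrac12e^{-9r}\sum_iw_i\cdot\tfrac43E[t_i^2;|t_i|>8r]-Cne^{-q}.$$

Add these two inequalities, and apply Lemma A.2 and then (A.9). The result is

$$\mathrm{KL}(\xi,y)-\mathrm{KL}\{T(\xi)\}\ge\lambda'\,\mathrm{KL}(\xi)-Cn\rho^{-1}e^{-q/2}.$$

Finally, $\mathrm{KL}(\xi)\ge\mathrm{KL}\{T(\xi)\}-Cne^{-q}$ by Lemma A.1. ∎

We now return to the original coordinates.

**Lemma A.4.** *Assume the working model, (2.1) and (3.1). Consider a run with nonrandom inputs such that $\rho\le r\le B$, $\rho\le\varphi\le1$, $\max_{i\le n}|u_i^T(\theta_0-\theta)|\le r$ and, for every $m$,*

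$$\sum_{i\in\mathcal I_m}w_iu_iu_i^T\succeq\frac{(1-\rho)\varphi}{M}H,\qquad\sum_{i\in\mathcal I_m}u_iu_i^T\preceq\frac{2\varphi}MU.\tag{A.10}$$

*Then the law of its output is within $e^{-2L}$ of $N(\theta,\Sigma_M/N)$ in total variation.*

**Proof.** By (A.1) and $H\succeq e^{-B}U/4$,

$$4\lambda\varphi U\preceq\Omega\preceq(1-\rho)\varphi e^{-9r}H .$$

Hence

$$\lambda M\Omega^{-1}\preceq\Sigma_m\preceq\frac M{2\varphi}U^{-1}.\tag{A.11}$$

At stage $m$, multiply the $\xi_j$, $\theta$ and $\theta_0$ by $\Sigma_m^{-1/2}$, and the $u_i$ by $\Sigma_m^{1/2}$. Then (A.10) and (A.11) give the first four conditions in (A.2), with $\delta=M\epsilon/(2\rho)$. Also $\varsigma^2=\rho/(M+\rho m)\ge\rho/(2M)$, so

$$\frac{\delta q^3}{\rho^2\varsigma^2}\le\frac{M^2q^3\epsilon}{\rho^4}\le\frac{C\epsilon L^5}{\rho^8}\le c$$

by (3.1). Thus (A.2) holds.

Let $E_{j,m}$ be the relative entropy of $(\xi_1,\dots,\xi_j)$ after stage $m$, with respect to $N(\theta,\Sigma_m)^{\otimes j}$. Then $E_{0,m}=0$. Since $N\le\lambda M$ and $\Omega\preceq U$, we also have $E_{j,0}\le nB^2$.

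Within stage $m$, let $\xi^\circ_j$ and $y^{(j)}$ be the values just after the $j$th exchange. The shrinking steps do not affect these values. At the start of the stage, the block's responses have law $P_\theta$ and are independent of the $\xi_j$.

Smoothing maps $N(\theta,\Sigma_{m-1})$ to $N(\theta,\Sigma_m)$. An exchange preserves $\pi\otimes P_\theta$, because this measure has density proportional to $\phi(v)e^{\theta^T\{v+S(y)\}}$, so that $Q$ is its conditional law of $y$ given $V$. Data processing therefore gives

$$\mathrm{KL}(\xi_1^\circ,\dots,\xi_j^\circ,y^{(j)})\le E_{j,m-1}.\tag{A.12}$$

By Lemma A.1,

$$\mathrm{KL}(\xi_1^\circ,\dots,\xi_{j-1}^\circ)\ge E_{j-1,m}-CnNe^{-q}.\tag{A.13}$$

The noise added to $\xi_j$ is independent of the previous value of $\xi_j$, of $y^{(j-1)}$, and of $\xi_1^\circ,\dots,\xi_{j-1}^\circ$. So Lemma A.3 applies conditionally on $\xi_1^\circ,\dots,\xi_{j-1}^\circ$. As $T$ is a bijection, conditioning on these vectors is the same as conditioning on their images. Taking expectations and using the chain rule with (A.12) and (A.13), we get

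$$(1+\lambda')(E_{j,m}-E_{j-1,m})\le E_{j,m-1}-E_{j-1,m}+\iota,\qquad \iota=CnN\rho^{-1}e^{-q/2}.$$

All these entropies are finite, by induction. Thus

$$E_{j,m}\le\frac{E_{j,m-1}+\lambda'E_{j-1,m}}{1+\lambda'}+\iota.\tag{A.14}$$

Consider a walk from $(N,M)$ that lowers $j$ with probability $\lambda'/(1+\lambda')$ and otherwise lowers $m$. It reaches $m=0$ before $j=0$ only if a sum of $M$ independent geometric variables is less than $N$. These variables have mean $\lambda'$ and second moment $\lambda'+2\lambda'^2\le3\lambda$, and $N\le M\lambda'-\rho\lambda M$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that the probability is at most $\exp(-\rho^2\lambda M/6)\le e^{-q}$.

The walk stops within $2M$ steps, so iterating (A.14) gives

$$E_{N,M}\le nB^2e^{-q}+2M\iota\le CnM^2\rho^{-1}e^{-q/2}.$$

Since $\epsilon\ge d/n\ge1/n$, condition (3.1) implies $CM^2/\rho\le n$. Hence $E_{N,M}\le n^2e^{-6L}\le e^{-4L}$. Pinsker's inequality, followed by averaging the $\xi_j$, proves the lemma. ∎

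**Proof of Theorem 3.1.** First assume the working model. Apply the matrix Chernoff inequality to the sums in (A.10), normalized by their means, with $\varkappa\le CM\epsilon/\rho$. The probability that (A.10) fails for some block of either run is at most

$$4Md\exp\{-\rho^3/(CM\epsilon)\}\le e^{-2L},$$

by (3.1). Condition on an assignment for which (A.10) holds.

By (2.1), Lemma A.4 applies to the pilot run. By (A.11), $u_i^T\Sigma_Mu_i/N\le C\epsilon/\rho$ in that run. Therefore

$$P\big\{\max_i|u_i^T(\tilde\theta-\theta)|>\rho\big\}\le e^{-2L}+2n\exp\{-\rho^3/(C\epsilon)\}\le2e^{-2L}.$$

On the complementary event, (A.1) and (2.2) give (3.3).

Given the assignment, the responses in the main blocks are independent of $\tilde\theta$. On the same event, Lemma A.4 thus applies to the main run conditionally on $\tilde\theta$. Since $\hat\Sigma$ is a function of $\tilde\theta$, the law of $(\hat\Sigma,\hat\Sigma^{-1/2}(\hat\theta-\theta))$ is within $4e^{-2L}\le e^{-L}$, in total variation, of the product of the law of $\hat\Sigma$ and $N(0,I_d)$.

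Now consider (1.1). The relative entropy between Bernoulli laws with logits $t$ and $t'$ is at most $(t-t')^2/8$. By Pinsker's inequality, the laws of the responses under (1.1) and under the working model are within $\omega$. Passing between the models therefore changes the joint law above, the law of $\hat\Sigma$, and the probability of (3.3) by at most $\omega$ each. So under (1.1) the distance from the product law is at most $\Delta$. A maximal coupling, conditional on $\hat\Sigma$, gives (3.2). ∎

**Proof of Theorem 4.1.** We have $a(x,z)^T\theta=\eta(x,z)+b(z)$. Hence $W_n\equiv W$ whenever $\hat\theta=\theta+\hat\Sigma^{1/2}g$.

Given $\hat\Sigma$, the variable $\sup_{\mathcal T}|W|$ is a nonzero seminorm of $g$ bounded by $\|g\|$. Its level sets have Lebesgue measure zero, so it is at most $c_\alpha$ with probability exactly $1-\alpha$. This proves the coverage claim.

On the event (3.3), $\sigma^0\le\hat\sigma\le e^{10\rho}\sigma^0$. Enlarging the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set (Anderson (1955)). Hence $c_\alpha\le e^{10\rho}c_\alpha^0$, and the width bound follows. ∎

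**Proof of Theorem 4.2.** Here $K'$ may change from line to line. By Tsybakov (2009, Proposition 1.12 and Lemmas 1.3 and 1.5), for large $n$ the weights reproduce polynomials of degree $\lceil s\rceil-1$, vanish when $|z_j-z|>h$, and satisfy $\sum_j|\ell_j|\le K'$ and $\max_j|\ell_j|\le K'/(Jh)$. Thus

$$|b(z)|\le K'h^s,\qquad J\sum_j\ell_j(z)^2\le K'/h .$$

By (D2), $\gamma$ is Hölder continuous with exponent $\min(s,1)$ and constant $K'$. So $\omega\le K'\sqrt nJ^{-\min(s,1)}$.

By (D1), the vectors $(X_i^T,\sqrt Je_{j(i)}^T)^T$ have second moment matrix at least $I/K'$ and squared norm at most $K'(k+J)$. The matrix and scalar Chernoff inequalities show that, with probability at least $1-1/n$,

$$U\succeq\frac n{K'}\operatorname{diag}(I_k,J^{-1}I_J),\qquad\max_jn_j\le K'n/J .$$

Condition on such a design. Then $\epsilon\le K'(k+J)/n=o(1/\log^5n)$, so $\rho\to0$ and Theorem 3.1 applies. The bound on $\hat\sigma^2$ follows from (3.3) and $H\succeq e^{-B}U/4$.

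It remains to bound the effect of $b$. At a cost of $\Delta$ we may replace $W_n$ by $W$. The Cauchy–Schwarz inequality and $\sum_j\ell_j=1$ give

$$\tau(z)^{-2}\le\sum_{j:\ell_j(z)\ne0}\nu_j\le K'nh .$$

So $\bar b:=\sup_z|b(z)|/\tau(z)\le K'\sqrt{nh^{2s+1}}$.

Condition on $\hat\Sigma$ and $G_1$. By (4.2), the event $\sup_{\mathcal T}|W|\le c_\alpha$ imposes an upper and a lower limit on each $W_0(z)$. It therefore has the form $\{\Phi\le0\}$, where

$$\Phi=\sup_{v\in\mathcal S}(v^Tg_0-c_v),\qquad c_v\in[-\infty,\infty],$$

and $\mathcal S$ is the set of unit coefficient vectors of $\pm W_0(z)$. The event that (4.1) covers $\eta$ imposes the same limits on $W_0(z)+b(z)/\tau(z)$. The two events can differ only if $|\Phi|\le\bar b$.

For the Epanechnikov kernel, $j\mapsto\ell_j(z)$ is a polynomial of degree at most $\lceil s\rceil+1$ on a set of consecutive indices, and is zero elsewhere. Thus $\mathcal S$ lies in a union of at most $J^2$ subspaces of dimension at most $\lceil s\rceil+2$. It can be partitioned into at most $n^{K'}$ pieces of diameter at most $n^{-2}$.

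In each piece, replace $v$ by one representative and $c_v$ by its infimum over the piece. This changes $\Phi$ by at most $n^{-2}\|g_0\|$, which exceeds $1/n$ with probability at most $1/n$. If some infimum is $-\infty$, then $\Phi=\infty$ and there is nothing to prove. Otherwise Nazarov's inequality gives

$$P(|\Phi|\le\bar b\mid\hat\Sigma,G_1)\le K'(\bar b+1/n)\sqrt{\log n}+1/n .$$

This bound depends on neither $\mathcal T$ nor $\alpha$. Adding $\Delta$ and the probability of an exceptional design proves (4.3). ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170-176.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* **50**, 2514-2544.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30**, 708-730.

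Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Choudhury, M. and Das, D. (2026). High dimensional Gaussian and bootstrap approximations in generalized linear models. arXiv:2601.09925.

Claeskens, G. and Van Keilegom, I. (2003). Bootstrap confidence bands for regression curves and their derivatives. *Ann. Statist.* **31**, 1852-1884.

Creutz, M. (1983). Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.* **50**, 1411-1414.

Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* **182**, 1035-1051.

Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* **111**, 167-214.

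Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97**, 1061-1083.

Lam, C. and Fan, J. (2008). Profile-kernel likelihood inference with diverging number of parameters. *Ann. Statist.* **36**, 2232-2260.

Li, J., Zhang, C., Doksum, K. A. and Nordheim, E. V. (2010). Simultaneous confidence intervals for semiparametric logistics regression and confidence regions for the multi-dimensional effective dose. *Statist. Sinica* **20**, 637-659.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Liu, R., Härdle, W. K. and Zhang, G. (2017). Statistical inference for generalized additive partially linear models. *J. Multivariate Anal.* **162**, 1-15.

Naumov, A., Samsonov, S., Spokoiny, V. and Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

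Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335-343.

Scarani, V., Ziman, M., Štelmachovič, P., Gisin, N. and Bužek, V. (2002). Thermalizing quantum machines: dissipation and entanglement. *Phys. Rev. Lett.* **88**, 097905.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* **116**, 14516-14525.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Zhang, W. and Peng, H. (2010). Simultaneous confidence band and hypothesis test in generalised varying-coefficient models. *J. Multivariate Anal.* **101**, 1656-1680.

Zhang, Y., Ma, Y., Cai, T., He, X. and Guerrier, S. (2026). Calibrated estimation and inference for semiparametric regression models. arXiv:2605.08656.
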